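# On the interpolation of stationary mixing sequences by continuous time mixing processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a stationary mixing sequence can always be obtained by observing, at integer times, a stationary measurable continuous time process which is mixing in the same sense. The answer is negative for both absolute regularity and strong mixing. For every density $f$, we construct a 1-dependent sequence with marginal density $f$ which has no β-mixing interpolation, and a geometrically ρ-mixing sequence with marginal density $f$ which has no α-mixing interpolation. The answer is positive for β-mixing Markov chains, if the interpolation is not required to be Markov. For such chains, an arithmetical bound on the β-mixing coefficients is preserved with the same exponent, and a geometrical bound with a possibly smaller rate.

**Mathematics Subject Classification.** 60G10, 60J05, 62G07.

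**Keywords and phrases:** Mixing processes, continuous time, discrete time, embedding problem, 1-dependence, regeneration.

## 1. Introduction

Let $(X_t)_{t\in\mathbb R}$ be a strictly stationary process. If it is α-mixing or β-mixing, so is the sequence $(X_k)_{k\in\mathbb Z}$. This paper is concerned with the converse: *is every stationary mixing sequence the restriction to the integers of a stationary mixing process in continuous time?*

The question comes from the work of Comte and Merlevède [8], who estimate a stationary density in discrete and in continuous time and obtain the same rates. They explain this (Sect. 3.1.2) by regarding a β-mixing sequence $(Y_k)$ as the continuous time process $Y_{[t]}$, where $[t]$ is the integer part of $t$. That process is β-mixing, but it lacks the stationarity which their theorems require. The usual repair is $Y_{[t+U]}$, with $U$ independent and uniform on $[0,1)$. This process is stationary but, unless $Y$ is constant, it is no longer mixing: the jump times of the remote past and those of the remote future both reveal $U$. It is therefore unclear whether both properties can be kept.

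Embedding problems have mainly been studied inside a given family of models. Kingman [11] treats Elfving's problem of embedding a Markov chain in a Markov process, and Brockwell [6] the embedding of ARMA sequences in continuous time ARMA processes. The obstructions found there say nothing about processes outside the family. For mixing conditions, the opposite passage, from a process to its samples, is studied by Brandes, Curato and Stelzer [5].

The closest general result comes from ergodic theory. By the work of Friedman and Ornstein [10] and Ornstein [15], a β-mixing sequence generates a Bernoulli shift, and such a shift is the time-one map of a Bernoulli flow. Every β-mixing sequence thus has an interpolation which is mixing in the ergodic-theoretic sense. This gives no control of the coefficients α and β, which are not invariant under isomorphism. We know of no previous study of the question for these coefficients.

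We show that the answer is negative in both cases, whatever mixing rate is allowed for the interpolation. For β-mixing, the counterexample is even 1-dependent. We also show that every β-mixing Markov chain has a β-mixing interpolation, including the chains which embed in no Markov process.

The counterexamples use Shearer's point process [18] and random coding arguments in the spirit of Elias [9] and of Kővári, Sós and Turán [12]. The positive result combines Nummelin's splitting [14] with coupling from the past [16], applied to a graph of renewal arrows like the one studied by Baccelli and Sodre [1].

Section 2 gives the definitions and the idea of the proofs. The two counterexamples are stated in Section 3 and the result for Markov chains in Section 4. Section 5 returns to density estimation. Section 6 contains the proofs.

## 2. The framework

### 2.1. Mixing coefficients

Stationarity always means strict stationarity. Let $X$ be stationary, indexed by $\mathbb Z$ or $\mathbb R$, and set $\mathcal A=\sigma(X_s,s\le0)$ and $\mathcal B=\sigma(X_s,s\ge t)$. We write

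$$\alpha_X(t)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,\qquad \beta_X(t)=\frac12\sup\sum_{i,j}|\mathbb P(A_i\cap B_j)-\mathbb P(A_i)\mathbb P(B_j)|,$$

the second supremum being over finite partitions $(A_i)\subset\mathcal A$ and $(B_j)\subset\mathcal B$. We denote by $\rho_X(t)$ the maximal correlation between $\mathcal A$ and $\mathcal B$. The process is α-, β- or ρ-mixing if the corresponding coefficient tends to 0. One has $2\alpha\le\beta$ and $4\alpha\le\rho$ (see Bradley [4]). A stationary sequence $Y$ is 1-dependent if $(Y_k)_{k<0}$ and $(Y_k)_{k>0}$ are independent.

We use two classical inequalities. If $V$ is $\mathcal A$-measurable, $V'$ is $\mathcal B$-measurable, and both take finitely many values, then

$$|\mathbb P((V,V')\in E)-\mathbb P_V\otimes\mathbb P_{V'}(E)|\le\beta_X(t)\quad\text{for every set }E. \tag{2.1}$$

If they are also real valued, then

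$$|\mathrm{Cov}(V,V')|\le4\alpha_X(t)\|V\|_\infty\|V'\|_\infty. \tag{2.2}$$

### 2.2. Interpolations

**Definition 2.1.** An *interpolation* of a stationary sequence $Y=(Y_k)_{k\in\mathbb Z}$ is a stationary process $X=(X_t)_{t\in\mathbb R}$, jointly measurable in $(t,\omega)$, such that $(X_k)_{k\in\mathbb Z}$ has the law of $Y$.

Measurability is the only requirement on the paths. It is what gives a meaning to the time averages $T^{-1}\int_0^T\varphi(X_s)\,ds$ used in [8]. Without it, one could simply put independent copies of $Y$ on the cosets of $\mathbb Z$ in $\mathbb R$.

We call the sequence $(X_{u+k})_{k\in\mathbb Z}$ the *line* $u$. By stationarity, every line has the law of $Y$.

### 2.3. Idea of the proofs

Measurability forces two close lines to agree on a short stretch of time, with high probability. Mixing forces them to differ somewhere on a much longer stretch. We can therefore find several lines which share one word on a gap $\{1,\dots,t\}$ but have distinct pasts.

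Suppose now that $Y$ satisfies generic equations, each involving a long window. For one line, the unobserved letters of the gap can absorb these equations, so that $Y$ mixes very well. For several lines, the *same* gap word has to solve all their equations. There are then more equations than unknowns, and the surplus links the past of $X$ to its future.

Each such construction handles one time scale. We put all the scales together by using independent sequences as the digits of a real valued one.

## 3. Sequences without a mixing interpolation

### 3.1. Absolute regularity

**Theorem 3.1.** *Let $f$ be a probability density on $\mathbb R$ and let $N\ge2$. There is a stationary 1-dependent sequence $Y$ with marginal density $f$, any $N$ terms of which are independent, that has no β-mixing interpolation. More precisely, every interpolation $X$ of $Y$ either is not α-mixing or satisfies $\beta_X(t)\ge1/50$ for all $t\ge0$.*

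Here $\beta_Y(k)=0$ for $k\ge2$, and $(Y_0,Y_k)$ has density $f\otimes f$ for all $k\neq0$. Hence the conclusion cannot be avoided by assuming a fast asymptotic mixing rate, or regular joint densities as in condition [Lip] of [8].

**Remark 3.1.** By the results of [10, 15] recalled above, the dynamical system generated by $Y$ embeds in a Bernoulli flow. The obstruction is thus invisible to isomorphism theory.

### 3.2. Strong mixing

**Theorem 3.2.** *Let $f$ be a probability density on $\mathbb R$ and let $\theta>0$. There is a stationary sequence $Y$ with marginal density $f$ such that*

$$4\alpha_Y(k)\le\rho_Y(k)\le e^{-\theta k}\quad\text{for all }k\ge1,$$

*and such that every interpolation $X$ of $Y$ satisfies $\alpha_X(t)\ge10^{-6}$ for all $t\ge0$.*

**Remark 3.2.** We do not know whether every β-mixing sequence has an α-mixing interpolation. Our constructions also use an infinite state space, and we do not know whether finite valued counterexamples exist.

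## 4. A result for Markov chains

**Theorem 4.1.** *Let $Y$ be a stationary β-mixing Markov chain with values in a Polish space. Then $Y$ has a β-mixing interpolation $X$ whose paths are right-continuous step functions. It can be chosen so that:*

1. *if $\beta_Y(k)=O(k^{-\gamma})$ for some $\gamma>0$, then $\beta_X(t)=O(t^{-\gamma})$;*
2. *if $\beta_Y(k)=O(e^{-\theta k})$ for some $\theta>0$, then $\beta_X(t)=O(e^{-\theta't})$ for some $\theta'>0$.*

The theorem covers the geometrically β-mixing autoregressive models of [8], Section 2.2. In general $X$ cannot be taken Markov. For instance, a two-state chain which switches with probability $2/3$ has a transition matrix with negative determinant, and such a matrix has no real square root.

**Remark 4.1.** If $X$ interpolates $Y$, then $\Phi(X_t,X_{t+1},\dots,X_{t+m})$ interpolates $\Phi(Y_k,\dots,Y_{k+m})$. So the sequence of Theorem 3.1 is not a function of finitely many consecutive terms of a stationary β-mixing Markov chain. For earlier limitations on Markov and block factor representations, see Berbee and Bradley [2] and Burton, Goulet and Meester [7].

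## 5. Some comments about density estimation

Although the stationary version of the inclusion used in [8] fails, the statistical conclusion drawn from it is correct: under mixing assumptions alone, continuous observation does not improve the minimax rate. Indeed, lower bounds only require i.i.d. sequences, which are easy to interpolate (see Bosq [3] for related lower bounds).

Let $(T_n)$ be a Poisson process on $\mathbb R$ with rate $\theta$, let the $c_{n,j}$ be i.i.d. with density $f$ and independent of $(T_n)$, and set

$$X_t=c_{n,[t-T_n]}\quad\text{for }T_n\le t<T_{n+1}. \tag{5.1}$$

This process is stationary. Distinct integers read distinct variables, so it interpolates the i.i.d. sequence. Resampling the points in $(-\infty,0]$, together with their variables, leaves $(X_s)_{s\ge t}$ unchanged if $(0,t]$ contains a point. Hence $\beta_X(t)\le e^{-\theta t}$.

With probability at least $1/2$, there are at most $2\theta T$ points in $(0,T]$. On this event, which does not involve $f$, the path on $[0,T]$ uses at most $n=[(1+2\theta)T]+2$ of the variables $c_{n,j}$. Over any class of densities, the maximal quadratic risk of an estimator based on this path is therefore at least half of the minimax risk for $n$ i.i.d. observations.

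## 6. Proofs

### 6.1. Two preliminary lemmas

**Lemma 6.1.** *Let $(\xi_t)_{t\in\mathbb R}$ be stationary and measurable with values in a finite set. For an integer $h\ge1$, set*

$$d(u)=\mathbb P(\xi_{u+k}\ne\xi_k\text{ for some integer }0\le k<h).$$

*Then $d$ is continuous and $d(0)=0$. Moreover, let $u,v\in[0,1]$ satisfy $|d(u)-d(v)|\ge\kappa$, let $K,s$ be positive integers, and let $I$ be a set of at least $K(h+s)$ consecutive integers. Then*

$$\mathbb P(\xi_{u+k}=\xi_{v+k}\text{ for all }k\in I)\le(1-\kappa)^K+K\alpha_\xi(s). \tag{6.1}$$

*Proof.* By stationarity, $d(u-v)$ is the probability that the lines $u$ and $v$ differ somewhere on a given block of $h$ consecutive integers. Hence $|d(u)-d(v)|\le d(u-v)$. Also

$$d(u)\le h\,\mathbb E\int_0^1\mathbf 1\{\xi_{r+u}\ne\xi_r\}\,dr.$$

This tends to 0 with $u$, by continuity of translations in $\mathbb L_1$ and dominated convergence. So $d$ is continuous.

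For (6.1), we may assume that $I$ starts at 0. For $0\le j<K$, consider the event that the two lines agree on the block of $h$ integers starting at $j(h+s)$. It has probability at most $1-\kappa$ and depends only on the times in $[j(h+s),j(h+s)+h]$. Consecutive intervals of this form are at distance $s$, so (6.1) follows by applying the definition of $\alpha_\xi(s)$ repeatedly. □

**Lemma 6.2.** *Let $Y^{(1)},Y^{(2)},\dots$ be independent stationary sequences, called layers, each having a uniform marginal law on a finite set with at least two elements. For every density $f$, there are Borel maps $\psi$ and $\phi_m$ such that $Y_k=\psi(Y_k^{(1)},Y_k^{(2)},\dots)$ has density $f$ and $\phi_m(Y_k)=Y_k^{(m)}$ a.s. If $X$ interpolates $Y$, then $(\phi_m(X_t))$ interpolates $Y^{(m)}$, and its mixing coefficients are at most those of $X$.*

*Proof.* Identify the $m$-th set with $\{0,\dots,Q_m-1\}$. The variable $U_k=\sum_mY_k^{(m)}/(Q_1\cdots Q_m)$ is uniform on $[0,1]$ and a.s. determines its digits. Put $Y_k=F^{-1}(U_k)$, where $F$ is the distribution function of $f$. Since $F$ is continuous, $U_k=F(Y_k)$ a.s. The last assertion is immediate. □

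### 6.2. Proof of Theorem 3.1

We build one layer for each pair of integers $t\ge1$ and $L>\max(2t,N)$. Set

$$\ell=4L,\qquad\varepsilon=\frac1{3\ell},\qquad r=2t+1,\qquad M=24r.$$

The alphabet is $(\mathbb Z/Q\mathbb Z)^2$, and letters are written $(a_k,b_k)$. The integer $Q$ and a map $H:(\mathbb Z/Q\mathbb Z)^\ell\to\mathbb Z/Q\mathbb Z$ will be chosen in Section 6.2.2. A *window* is a set of $\ell$ consecutive integers.

#### 6.2.1. A 1-dependent layer

We first recall a construction of Shearer's process [18] on the line. Let $c_k$ be the Taylor coefficients of $(1-z+\varepsilon z^\ell)^{-1}$. Then $c_k=1$ for $0\le k<\ell$, and $c_k=c_{k-1}-\varepsilon c_{k-\ell}$ afterwards. By induction $c_k\ge(1-1/\ell)c_{k-1}>0$, because the previous inequalities give $c_{k-\ell}\le(1-1/\ell)^{1-\ell}c_{k-1}\le3c_{k-1}$. Therefore

$$F(z)=\frac{\varepsilon z^\ell}{1-z+\varepsilon z^\ell}$$

is a probability generating function. Its mean is $1/\varepsilon$, and $1/(1-F(z))=1+\varepsilon z^\ell/(1-z)$. The associated stationary renewal set $\mathcal R\subset\mathbb Z$ thus satisfies, for $s_1<\dots<s_m$,

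$$\mathbb P(s_1,\dots,s_m\in\mathcal R)=\varepsilon^m\,\mathbf 1\{s_{j+1}-s_j\ge\ell\text{ for all }j\}. \tag{6.2}$$

The windows starting at points of $\mathcal R$ are disjoint, and we call them *planted*. Each planted window receives the type 1 or 2 by an independent fair coin. On a planted window $W$ of type 1, draw the letters uniformly subject to

$$\sum_{k\in W}b_k=H\big((a_k)_{k\in W}\big). \tag{6.3}$$

For type 2, exchange the roles of $a$ and $b$. Outside the planted windows, draw uniform letters. All these draws are conditionally independent.

The resulting sequence is stationary, and its law is invariant under the exchange of $a$ and $b$. If one site of a planted window is deleted, the other letters of that window are i.i.d. uniform. Consequently any $\ell-1$ letters of the sequence are i.i.d. uniform.

For the same reason, the letters at negative times and those at positive times are independent given $\mathcal R$ and the types. The conditional law of the former depends only on $\mathcal R\cap(-\infty,-\ell]$ and the corresponding types. That of the latter depends only on $\mathcal R\cap[1,\infty)$ and the corresponding types. These two random sets are independent by (6.2). Hence the layer is 1-dependent.

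#### 6.2.2. Choice of $Q$ and $H$

A window is *central* if it contains $\{-L+1,\dots,L\}$. There are $2L+1$ central windows, all contained in $(-\ell,\ell)$.

A *left array* $v$ consists of $M$ words $v^1,\dots,v^M$ indexed by $-\ell<k\le0$. A *right array* $w$ consists of $M$ words $w^1,\dots,w^M$ indexed by $t<k<\ell$. A left array, with letters $(a_k^i,b_k^i)$, is *regular* if:

* $a_0^i$ does not depend on $i$;
* $a_k^i\ne a_0^i$ for all $i$ and all $k<0$;
* the $M$ words $(a_k^i)_{-L<k\le0}$ are distinct.

We write $v\sim w$ if $v$ is regular and there is a word $g$, indexed by $1,\dots,t$, with the following property: for at least $r$ indices $i$, the concatenation $v^igw^i$ satisfies (6.3) on some central window. The window may depend on $i$, but $g$ may not.

**Lemma 6.3.** *For all large $Q$, there is a map $H$ with the following property. If $V$ and $V'$ are independent random left and right arrays, each letter of which is uniform, then $\mathbb P(V\sim V')\le1/200$.*

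*Proof.* For an array $v$, let $A(v)$ be the set of first coordinates of its letters. Put $n=4M\ell+1$. Call a family of left arrays $v_1,\dots,v_n$ and right arrays $w_1,\dots,w_n$ *bad* if the $2n$ sets $A(v_\mu),A(w_\nu)$ are pairwise disjoint and $v_\mu\sim w_\nu$ for all $\mu,\nu$. We first find $H$ for which no family is bad.

Choose the values of $H$ independently and uniformly. Fix a family with disjoint sets and regular left arrays. For each pair $(\mu,\nu)$, fix a word $g$, a set of $r$ indices, and a central window for each of these indices. This specifies $rn^2$ equations of the form (6.3). We claim that their arguments of $H$ are distinct.

Since $L>2t$, an argument attached to $(\mu,\nu)$ has more than $t$ entries in $A(v_\mu)$ and more than $t$ entries in $A(w_\nu)$. It has at most $t$ entries in any of the other sets. So it determines $(\mu,\nu)$.

Now take two equations attached to the same pair. If they use the same window, their arguments differ by the third regularity condition. Otherwise, let their windows start at $s<s'$. The position occupied by time 0 in the second window is occupied by time $s-s'<0$ in the first. The entries in this position differ by the first two regularity conditions. This proves the claim.

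The equations therefore hold simultaneously with probability $Q^{-rn^2}$. There are at most $Q^{4M\ell n}$ families, and at most $Q^{2t}(M\ell)^r$ choices for each pair. So a bad family exists with probability at most

$$Q^{4M\ell n}\big(Q^{2t-r}(M\ell)^r\big)^{n^2}=(M\ell)^{rn^2}Q^{-n}.$$

This is less than 1 for large $Q$. Fix $H$ for which no family is bad.

Let $\pi=\mathbb P(V\sim V')$. Take $n$ copies $V_\mu$ of $V$ and $n$ copies $V'_\nu$ of $V'$, all independent. Two applications of Jensen's inequality give

$$\mathbb P(V_\mu\sim V'_\nu\text{ for all }\mu,\nu)\ge\mathbb P(V_\mu\sim V'_1\text{ for all }\mu)^n\ge\pi^{n^2}.$$

On the event on the left, two of the $2n$ sets $A(\cdot)$ must meet. Letters of different arrays are independent and uniform, so $\pi^{n^2}\le(2nM\ell)^2/Q$. As $n$ does not depend on $Q$, the lemma follows. □

We fix $Q\ge200M\ell$ and $H$ as in the lemma.

#### 6.2.3. The lower bound

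Apply Lemma 6.2 to all the layers $(t,L)$, taken independent. The resulting sequence $Y$ is 1-dependent with density $f$, and any $N$ of its terms are independent.

Let $X$ be an α-mixing interpolation of $Y$, and fix an integer $t\ge1$. Set $\kappa=1/(400(t+1)M^2)$. Choose $K$, and then $s$, so that

$$M^2\big((1-\kappa)^K+K\alpha_X(s)\big)\le1/200. \tag{6.4}$$

Take $L>\max(2t,N,K(1+s))$. Let $\xi_u=(a_u,b_u)$, $u\in\mathbb R$, be the interpolation of the layer $(t,L)$ obtained from $X$.

The functions $d_1(u)=\mathbb P(a_u\ne a_0)$ and $d_2(u)=\mathbb P(b_u\ne b_0)$ are continuous, vanish at 0, and equal $1-1/Q$ at 1. Let $u^*$ be the first point of $[0,1]$ where $\max(d_1,d_2)=M\kappa$. By the symmetry of the layer, we may assume that $d_1(u^*)=M\kappa$. Choose $u_1,\dots,u_M\in[0,u^*]$ with $d_1(u_i)=i\kappa$. Let $V$ and $V'$ be the left and right arrays read on the lines $u_1,\dots,u_M$.

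Each of the following events has probability at most $1/200$.

* One of these lines differs from the line 0 at one of the times $0,\dots,t$. The probability is at most $M(t+1)\cdot2M\kappa$.
* Two of the words $(a_{u_i+k})_{-L<k\le0}$ coincide. This follows from (6.1), with $h=1$, and (6.4).
* One has $a_{u_i+k}=a_{u_i}$ for some $i$ and some $-\ell<k<0$. The probability is at most $M\ell/Q$.

Let $S$ be the number of indices $i$ such that the line $u_i$ satisfies (6.3) on some central window. Central windows overlap, so at most one of them can be planted. Each line is therefore counted with probability at least $(2L+1)\varepsilon/2\ge1/12$. It follows that

$$2r\le\mathbb ES\le r+M\,\mathbb P(S\ge r),$$

whence $\mathbb P(S\ge r)\ge1/24$. If $S\ge r$ and none of the three events occurs, then $V\sim V'$. Thus $\mathbb P(V\sim V')\ge1/24-3/200$.

The array $V$ depends on times at most 1, and $V'$ on times at least $t+1$. By (2.1) and Lemma 6.3,

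$$\beta_X(t)\ge\frac1{24}-\frac4{200}>\frac1{50}.$$

Since $\beta_X$ is non-increasing, the theorem is proved. □

### 6.3. Proof of Theorem 3.2

We build one layer for each integer $t\ge2$. Put $\ell=2002\,t$ and $n_0=20020$. Take a prime $p$ with $\ell p^{-1/2}\le e^{-\theta\ell}$; in particular $p\ge\ell^2$. Let $G=\mathbb F_p^2$ and $\Gamma=\{(x,x^2):x\in\mathbb F_p\}$. Given a map $H:G^{\ell-1}\to G$, the layer is the autoregression

$$y_k=y_{k-\ell}+H(y_{k-\ell+1},\dots,y_{k-1})+\gamma_k, \tag{6.5}$$

where the $\gamma_k$ are i.i.d. uniform on $\Gamma$. The uniform law on $G^\ell$ is invariant for the Markov chain $(y_{k-\ell+1},\dots,y_k)$, and we take the corresponding stationary version.

#### 6.3.1. The mixing rate

The transition operator of this chain is

$$P\varphi(x,z)=\frac1p\sum_{\gamma\in\Gamma}\varphi(z,x+H(z)+\gamma),\qquad x\in G,\ z\in G^{\ell-1}.$$

Let $P_0$ be the operator obtained by averaging over $G$ instead of $\Gamma$. Both are contractions of $\mathbb L_2(G^\ell)$, and $P_0^\ell$ is the projection $\Pi$ on the constants.

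By the evaluation of quadratic Gauss sums, the non-trivial Fourier coefficients of the uniform law on $\Gamma$ have modulus at most $p^{-1/2}$. Parseval's identity, applied for each $z$, gives $\|P-P_0\|\le p^{-1/2}$. Hence $\|P^\ell-\Pi\|\le\ell p^{-1/2}\le e^{-\theta\ell}$.

The variables $(y_j)_{j\ge k}$ are functions of the states of the chain from time $k+\ell-1$ on. By the Markov property, for every $H$ and every $k\geq1$,

$$\rho_y(k)\le\|P^{k+\ell-1}-\Pi\|\le\|P^\ell-\Pi\|^{\lceil k/\ell\rceil}\le e^{-\theta k}. \tag{6.6}$$

#### 6.3.2. Choice of $H$

A *history* $w$ consists of five words $w^i=(w_j^i)_{-\ell<j\le0}$ with letters in $G$. It is *regular* if:

* $w_0^i$ does not depend on $i$;
* $w_j^i\ne w_0^i$ for all $i$ and all $j<0$;
* the five words $(w_j^i)_{2t-\ell<j\le0}$ are distinct.

A word $z=(z_1,\dots,z_{2t})$ *continues* $w$ if each of the five concatenations $y=w^iz$ satisfies

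$$y_k-y_{k-\ell}-H(y_{k-\ell+1},\dots,y_{k-1})\in\Gamma\quad\text{for }t<k\le2t. \tag{6.7}$$

For regular $w$, let $\mathcal L(w)$ be the set of values taken by $z_t$ as $z$ ranges over the words continuing $w$. For other $w$, put $\mathcal L(w)=\emptyset$.

**Lemma 6.4.** *There is a map $H$ such that $|\mathcal L(w)|\le n_0$ for all $w$.*

*Proof.* Choose the values of $H$ independently and uniformly. Fix a regular history and $n=n_0+1$ words $z$ with distinct letters $z_t$. They give $5tn$ conditions (6.7), each of probability $1/p$.

The arguments of $H$ in these conditions are distinct. Indeed, if $k'<k$, the position of time 0 in an argument at time $k$ is that of time $k'-k<0$ in an argument at time $k'$. The entries there differ by regularity. Two arguments at the same time $k$ differ on $(2t-\ell,0]$ if they come from different $w^i$. They differ at time $t$ if they come from different words $z$.

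The conditions are thus independent. There are $p^{10\ell}=p^{n_0t}$ histories and $p^{4t}$ words $z$. The conclusion therefore fails with probability at most $p^{n_0t}p^{4tn}p^{-5tn}=p^{-t}<1$. □

#### 6.3.3. The lower bound

Fix such an $H$. Let $\xi$ be an interpolation of the layer, and suppose that $\alpha_\xi(t-1)\le10^{-6}$.

Apply Lemma 6.1 with $h=2t+1$. Since $d(1)\ge1-p^{-2}$, there are $u_1=0,u_2,\dots,u_5$ in $[0,1]$ with $d(u_i)=(i-1)/100$. Consider the history $w_j^i=\xi_{u_i+j}$.

The five lines agree at the times $0,\dots,2t$, except with probability at most $0.1$. By (6.1) with $K=500$ and $s=t$, the third regularity condition fails with probability at most $10(e^{-5}+500\cdot10^{-6})<0.08$. The second fails with probability at most $5\ell/p^2<0.01$, since $\ell$ consecutive letters are i.i.d. uniform. Every line satisfies (6.7) almost surely, so

$$\mathbb P(\xi_t\in\mathcal L(w))\ge0.8.$$

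We convert this into a covariance by means of random signs, a device used by Rio [17] for projection estimators. Let $(\sigma(x))_{x\in G}$ be independent symmetric signs. Computing the covariance for fixed $\sigma$, and then averaging over $\sigma$, we get

$$\mathbb E_\sigma\,\mathrm{Cov}\Big(\sum_{x\in\mathcal L(w)}\sigma(x),\ \sigma(\xi_t)\Big)=\mathbb P(\xi_t\in\mathcal L(w))-\frac{\mathbb E|\mathcal L(w)|}{p^2}\ge0.7.$$

But $w$ depends on times at most 1. By (2.2), each of these covariances is at most $4n_0\cdot10^{-6}<0.1$. This contradiction shows that $\alpha_\xi(t-1)>10^{-6}$.

Finally, apply Lemma 6.2 to independent layers indexed by $t\ge2$. Every interpolation of the resulting sequence $Y$ satisfies the stated lower bound. By the theorem of Csáki and Fischer ([4], Sect. 5), if the σ-algebras $\mathcal A_m\vee\mathcal B_m$ are independent, the maximal correlation between $\bigvee_m\mathcal A_m$ and $\bigvee_m\mathcal B_m$ is the supremum of those of the pairs $(\mathcal A_m,\mathcal B_m)$. Hence (6.6) gives $\rho_Y(k)\le e^{-\theta k}$. □

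### 6.4. Proof of Theorem 4.1

We use the following fact twice. If $q\geq 0$ is non-increasing and tends to 0, then

$$q(3k)\le q(k)^2+O(k^{-\gamma})\quad\text{implies}\quad q(k)=O(k^{-\gamma}). \tag{6.8}$$

Indeed, $x_j=3^{j\gamma}q(3^j)$ then satisfies $x_{j+1}\le x_j/2+O(1)$ for large $j$, so it is bounded.

#### 6.4.1. Regeneration

Let $P$ be the kernel of $Y$. A stationary β-mixing chain is Harris recurrent ([4], Sect. 3.2), and therefore has a small set ([13], Sect. 5.2). That is, there are $m\ge1$, $\varepsilon>0$, a probability $\nu$ and a set $C$ with $\mathbb P(Y_0\in C)>0$ such that $P^m(x,\cdot)\ge\varepsilon\mathbf 1_C(x)\nu$. Let $r(x,y)\in[0,1]$ be a jointly measurable density of $\varepsilon\mathbf 1_C(x)\nu(dy)$ with respect to $P^m(x,dy)$.

Take fair bits $B_k$ and uniform variables $U_k$, all independent and independent of $Y$. Let $I_k$ be the indicator of the event

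$$(B_{k-m+1},\dots,B_k)=(1,0,\dots,0)\quad\text{and}\quad U_k<r(Y_{k-m},Y_k).$$

The times $S_j$ at which $I=1$ are at least $m$ apart. If $\mathcal G_k=\sigma(Y_j,B_j,U_j;\ j\le k)$, then

$$\mathbb P(I_k=1,\ Y_k\in dy\mid\mathcal G_{k-m})=2^{-m}\varepsilon\mathbf 1_C(Y_{k-m})\,\nu(dy).$$

Hence, given $\mathcal G_{k-m}$ and $I_k=1$, the process $(Y_{k+j},I_{k+j})_{j\ge0}$ has a fixed law. So $(S_j)$ is a stationary renewal process, and the successive *cycles*

$$(S_{j+1}-S_j;\ Y_{S_j},\dots,Y_{S_{j+1}-m})$$

following a renewal are i.i.d. Their generic length $\tau$ has finite mean $1/\mathbb P(I_0=1)$.

The $m-1$ values omitted before each $S_j$ affect no $I_k$, because of the condition on the bits. Given the cycles, they form independent Markov bridges. We add to each cycle an independent uniform variable, which serves to generate its bridge. Then $Y$ has the law of

$$\big(\Phi(Z_k,\dots,Z_{k+m})\big)_{k\in\mathbb Z} \tag{6.9}$$

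for a measurable map $\Phi$. Here $Z$ is the stationary concatenation of i.i.d. cycles, and $Z_k$ records the current cycle and the time since its start. By Remark 4.1, it suffices to interpolate $Z$.

For $k>m$ we have $\beta_I(k)\le\beta_Y(k-m)$. Thus

$$\mathbb P(I_k=1\mid I_0=1)=1/\mathbb E\tau+O(\beta_Y(k-m)),$$

so the law of $\tau$ is aperiodic. In case 2, Kendall's theorem ([13], Th. 15.1.1), by which geometric convergence of a renewal sequence to a positive limit implies an exponential moment, shows that $\tau$ has an exponential moment. In case 1, the function

$$q_0(k)=\mathbb P(I_1=\dots=I_k=0)=\mathbb E(\tau-k)_+/\mathbb E\tau$$

satisfies $q_0(3k)\le q_0(k)^2+\beta_Y(k-m)$. So (6.8) gives $\mathbb E(\tau-k)_+=O(k^{-\gamma})$.

#### 6.4.2. Construction of the interpolation

Let $(T_n)$ be a Poisson process of rate 1, with $T_0\le0<T_1$. Mark each point $T_n$ with an independent sequence $(c_{n,j})_{j\ge0}$ of i.i.d. cycles. As in (5.1), set $c(t)=c_{n,[t-T_n]}$ on $[T_n,T_{n+1})$. On each coset $u+\mathbb Z$, the cycles $c(u+k)$ are i.i.d.

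Let $\tau(t)$ be the length of $c(t)$, and draw an arrow from $t$ to $t+\tau(t)$. A path following these arrows stays in one coset. We now produce times at which the paths merge, in all cosets at once. Put

$$\Delta_n=T_{n+1}-T_n,\qquad\zeta_n=\max_{T_n\le t<T_{n+1}}\tau(t),\qquad R_n=\sup_{j<n}(T_{j+1}+\zeta_j)-T_n.$$

Every arrow issued before $T_n$ ends before $T_n+R_n$. We have $\mathbb P(\zeta_1>x)\le\mathbb E\lceil\Delta_1\rceil\,\mathbb P(\tau>x)\le2\,\mathbb P(\tau>x)$. Let $\Lambda=T_1+R_1$. Counting the points $T_j\le0$ with $T_{j+1}+\zeta_j>x$ by Campbell's formula gives

$$\mathbb P(\Lambda>x)\le\mathbb E(\Delta_1+\zeta_1-x)_+\le e^{-x/2}+2\,\mathbb E(\tau-x/2)_+. \tag{6.10}$$

In particular the $R_n$ are finite. Fix an integer $b\ge1$ with $\mathbb P(R_1\le b)>0$.

Let $\mathcal S$ be the support of $\tau$, and $\langle\mathcal S\rangle$ the set of finite sums of its elements, including 0. By aperiodicity, there is $N\ge b$ such that $N-j\in\langle\mathcal S\rangle$ for $0\le j<b$. For $0\le j<N$, choose $\sigma_j\in\mathcal S$ so that $N-j-\sigma_j\in\langle\mathcal S\rangle$ whenever $N-j\in\langle\mathcal S\rangle$. The arrows $j\mapsto j+\sigma_j$ then lead from each of $0,\dots,b-1$ to $N$.

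Call $T_n$ *good* if $R_n\le b$, if $\Delta_n>N$, and if $c_{n,j}$ has length $\sigma_j$ for all $j<N$. For $n\ge1$, the last two conditions hold with a fixed probability $p_0>0$. They are independent of the σ-algebra $\mathcal H_n$ generated by the points up to $T_n$ and the marks of the points before $T_n$. So good points exist with positive probability. By ergodicity of the marked Poisson process, they are a.s. unbounded in both directions.

If $T_n$ is good and $u\in[T_n,T_n+1)$, then

$$\text{every path in }u+\mathbb Z\text{ started at or before }u\text{ passes through }u+N. \tag{6.11}$$

Indeed, such a path visits one of $u,\dots,u+b-1$, and $\tau(u+j)=\sigma_j$ for $0\le j<N$.

For $t\in\mathbb R$, follow the path started at $t-J$, with $J$ a positive integer, and let $s$ be its last point not exceeding $t$. By (6.11), $s$ does not depend on $J$ once $J$ is large, and this holds uniformly for $t$ in a bounded interval. Set $Z_t=(c(s),t-s)$.

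The construction commutes with translations, so this process is stationary. On a bounded interval it is a fixed function of $c(t),c(t-1),\dots,c(t-J)$. Its paths are therefore right-continuous step functions, and it is measurable. On $\mathbb Z$, the path started at $-J$ concatenates i.i.d. cycles. Letting $J\to\infty$, the renewal theorem shows that $(Z_k)_{k\in\mathbb Z}$ has the required stationary law. By (6.9), $X_t=\Phi(Z_t,Z_{t+1},\dots,Z_{t+m})$ interpolates $Y$.

#### 6.4.3. The mixing rate

Let $q(t)$ be the probability that $(0,t]$ contains no good point. Then $q(t)\to0$.

The past $(Z_s)_{s\le0}$ depends only on the marked points in $(-\infty,0]$. Define $Z'$ like $Z$, but with all paths started in $[T_1,T_1+1)$, and with a fixed value before $T_1$. Then $Z'$ depends only on the marked points in $(0,\infty)$, so it is independent of this past. If $(0,t]$ contains a good point, (6.11) gives $Z'_s=Z_s$ for all $s\ge t+N$. Consequently

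$$\beta_X(t+N+m)\le\beta_Z(t+N)\le2q(t),$$

and $X$ is β-mixing. It remains to bound $q$.

*Case 1.* Let $t\ge N$. The good points of $(0,t]$ are determined by the marked points in $(-\infty,t+N]$. Call a point of $(2t,3t]$ *nearly good* if it satisfies the definition of a good point when the supremum in $R_n$ is restricted to $T_j>t+N$. This depends only on the marked points in $(t+N,\infty)$.

A good point of $(2t,3t]$ is nearly good. The converse holds unless some $T_j\le t+N$ has $T_{j+1}+\zeta_j>2t$. By independence and stationarity,

$$q(3t)\le q(t)^2+\mathbb P(\Lambda>t-N).$$

Now (6.10) and (6.8) give $q(t)=O(t^{-\gamma})$.

*Case 2.* Choose $\lambda>0$ such that $A=\mathbb Ee^{\lambda\zeta_1}$ and $\mathbb Ee^{\lambda\Lambda}$ are finite, and put $\eta=1/(1+\lambda)$. These quantities do not depend on $b$, so we may take $b$ large enough that $A\le\frac{1-\eta}2e^{\lambda b}$. Since $R_{n+1}=\max(R_n-\Delta_n,\zeta_n)$, we have for $n\ge1$

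$$\mathbb E(e^{\lambda R_{n+1}}\mid\mathcal H_n)\le\eta e^{\lambda R_n}+A.$$

Set $D=2(e^{\lambda b}+A)/p_0$. Let $E_n\in\mathcal H_n$ be the event that none of $T_1,\dots,T_{n-1}$ is good, and put $V_n=(e^{\lambda R_n}+D)\mathbf 1_{E_n}$. On $E_n$,

$$\mathbb E(V_{n+1}\mid\mathcal H_n)\le\begin{cases}\frac{1+\eta}2e^{\lambda R_n}+D&\text{if }R_n>b,\\[2pt] e^{\lambda b}+A+(1-p_0)D=(1-p_0/2)D&\text{if }R_n\le b.\end{cases}$$

Both bounds are at most $\vartheta V_n$ for a constant $\vartheta<1$. Since $\mathbb EV_1<\infty$, it follows that $\mathbb P(E_n)=O(\vartheta^n)$. Finally, for $t\ge2$,

$$q(t)\le\mathbb P(T_{[t/2]}>t)+\mathbb P(E_{[t/2]}),$$

and both terms decrease exponentially. □
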